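# Extrapolation Without Structural Assumptions: Bilinear Transduction Generalizes at Almost Every Scale

Claude

*Autonomous unpublished manuscript*

## Abstract

Bilinear transduction predicts a label from two embeddings, one of an anchor point and one of the difference between the query and the anchor. Its known out-of-support guarantees assume that the target has low-rank structure which is visible in the training data. We show that no such assumption is needed if the training window is placed at random and a few window sizes are excluded. For every bounded target, and simultaneously for embeddings of every width, the excess regularized test risk is at most a constant times the excess regularized training risk, plus a remainder. For a fixed sampling resolution, the expected remainders sum to $O(\log (2d)\log(2/\lambda))$ over *all* dyadic window sizes, where $d$ is the input dimension and $\lambda$ is the regularization strength. Neither logarithm can be removed. We also compute the limiting test risk for every bounded ergodic target. It vanishes with $\lambda$ exactly when the target is almost periodic.

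## 1 Introduction

In-distribution learning theory asks little of the target. Random sampling makes training error a reliable estimate of test error, whether or not the model is correct. Guarantees for *out-of-support* (OOS) prediction have a different form. They start from a hypothesis about the target in the region without data, such as linearity, analyticity or low rank, and the learner cannot check that hypothesis.

Netanyahu et al. (2023) proposed *bilinear transduction* as a way to discover structure from data. The method predicts $h(x)$ by $\langle f(x-x'),g(x')\rangle$, choosing the anchor $x'$ so that both arguments are familiar from training. Their theorem assumes a block coverage condition, a target whose rank equals the embedding width, and a lower bound on a singular value. Their experiments go further. For example, the method extrapolates a sawtooth, which has infinite rank. They ask which problems fit the approach and how anchors should be selected.

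We show that random placement of the training window can play the role that random sampling plays in distribution. Some window sizes must be excluded, since a pattern may end just beyond the data. Our main insight is that each such failure raises the entropy of the singular values of the kernel $h(s+t)$. Regularization caps this entropy at $O(\log(2/\lambda))$, so few scales can fail, whatever the target.

We (i) prove a transfer inequality from training to OOS test data that holds for arbitrary bounded targets and all bilinear models. It uses a label-free balancing penalty. We then (ii) show that a norm penalty alone suffices for uniform pairs from any symmetric convex training domain, at the price of more exceptional scales. Finally, we (iii) classify the ergodic targets that are extrapolated and prove lower bounds on the number of exceptional scales.

## 2 Setup

**Notation.** The input space $\mathcal X$ is $\mathbb R^d$ or $\mathbb Z^d$. A *model* is a pair of locally square-integrable maps $f,g:\mathcal X\to\mathbb R^p$, of any finite width $p$. For a law $Q$ of difference–anchor pairs, its risk is

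$$\mathcal R(f,g;Q)=\mathbb E_{(\Delta,x')\sim Q}\big(h(\Delta+x')-\langle f(\Delta),g(x')\rangle\big)^2 .$$

We call $x=\Delta+x'$ the *query*. We write $Q\ll_\kappa Q'$ if $Q\le\kappa Q'$ as measures. Unmarked operator norms are Hilbert–Schmidt norms, and $C,c>0$ denote absolute constants.

**Random placement.** The target $h:\mathcal X\to[-1,1]$ is a jointly measurable random function whose law is invariant under translations. This imposes no structure on its values. Any function on a large cube qualifies once it is extended periodically and the origin is chosen uniformly at random. Windows much smaller than the cube rarely meet its boundary.

A *learner* is a measurable, possibly randomized rule that produces a model from $h$. An unsubscripted $\mathbb E$ averages over $h$ and the learner.

**Training and test distributions.** A *design* consists of a symmetric distribution $\mu$ on $\{-m,\dots,m\}^d$, with $m\ge1$, and an integer $n\ge1$. At *scale* $k$, let $\ell=2^k$ and $\mathsf C_\ell=[0,\ell)^d\cap\mathcal X$. Here $k\in\mathbb Z$ on $\mathbb R^d$, and $k\ge0$ on $\mathbb Z^d$. Draw $u,v_1,\dots,v_n\sim\mu$ and $s,t\sim\mathrm{Unif}(\mathsf C_\ell)$ independently, and put

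$$b=v_1+\dots+v_n,\qquad a=u-b,\qquad \Delta=\ell a+s,\qquad x'=\ell b+t .$$

The training distribution $P_k$ is the law of $(\Delta,x')$. Its queries lie in the *training window* $[-m\ell,(m+2)\ell)^d$. The test distribution $T_k$ is the product of the two marginals of $P_k$.

Both are *cell laws*, meaning that $s,t$ are independent and uniform given $(a,b)$. We use the same symbol for a cell law and for its law of $(a,b)$.

**Out-of-support queries.** For $n=1$, training pairs each query cell with an independent anchor cell from the same distribution, as in Netanyahu et al. (2023). If $\mu$ is uniform and $m\ge2$, a test query lands in the training window with probability at most $0.92^d$.

Larger $n$ is possible because anchors need no labels. Under $T_k$, the cell $a+b$ is a sum of $2n+1$ independent draws from $\mu$. Its standard deviation is therefore $\sqrt{2n+1}$ times that of the training cell $u$.

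## 3 Guarantees and Algorithm for Out-of-Support Generalization

### 3.1 Balanced bilinear representations

Training risk alone cannot control test risk. Take $h=0$, and support $f$ and $g$ on two cells that are paired only at test time. The training risk is zero, while the test risk is arbitrary.

To exclude such models, define the local second moments

$$A_a=\mathbb E_s\,f(\ell a+s)f(\ell a+s)^\top,\qquad B_b=\mathbb E_t\,g(\ell b+t)g(\ell b+t)^\top,$$

and the objectives

$$J^\circ_\lambda(f,g;Q)=\mathcal R(f,g;Q)+\lambda\,\mathbb E_Q\big[\|f(\Delta)\|^2+\|g(x')\|^2\big],$$

$$J_\lambda(f,g;Q)=J^\circ_\lambda(f,g;Q)+\tfrac12\,\mathbb E_Q\|A_a-B_b\|^2 .$$

Neither penalty uses labels. Let $\mathrm{Exc}(f,g;Q)$ be $J_\lambda(f,g;Q)$ minus its infimum over all models. Thus $\mathrm{Exc}(f,g;T_k)$ compares a model with one that was trained on the test labels.

A concrete benchmark is the best penalized Fourier fit,

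$$\mathrm{OPT}_\lambda(Q)=\inf\Big\{\mathbb E_Q\Big(h(x)-\sum_i c_i\cos(\langle\omega_i,x\rangle+\theta_i)\Big)^2+2\lambda\sum_i|c_i|\Big\},$$

where the infimum is over all finite sums. The angle addition formula realizes each sum with $\|f\|^2=\|g\|^2=\sum_i|c_i|$. Hence $\inf J^\circ_\lambda(\cdot\,;Q)\le\mathrm{OPT}_\lambda(Q)$.

### 3.2 A transfer inequality for arbitrary targets

Our main result follows. All proofs are in Appendix A.

**Theorem 1.** *Fix any target, any design and $\lambda\in(0,1]$. There are random variables $Z_k\ge0$, determined by $h$, such that*

$$\sum_k\mathbb E Z_k\le C\log(2dmn)\,\log(2/\lambda)$$

*and the following hold at every scale $k$.*

*(i) For every realization of $h$ and every model,*

$$\mathrm{Exc}(f,g;T_k)\le12(n+1)\big(\mathrm{Exc}(f,g;P_k)+Z_k\big).$$

*(ii) For any learner, put $\varepsilon_k=12(n+1)\,\mathbb E[\mathrm{Exc}(f,g;P_k)+Z_k]$. If this is finite, then*

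$$\big|\mathbb E\,\mathcal R(f,g;T_k)-\mathbb E\,\mathcal R(f,g;P_k)\big|\le\varepsilon_k .$$

*(iii) For every fixed cell law $Q\ll_\kappa T_k$,*

$$\mathbb E\,\mathcal R(f,g;Q)\le\mathbb E\,\mathrm{OPT}_\lambda(P_k)+\kappa\,\varepsilon_k .$$

For a learner that minimizes the training objective, the expected training and test risks differ by more than $\varepsilon$ at only $O(n\varepsilon^{-1}\log(2dmn)\log(2/\lambda))$ of the infinitely many scales. In (iii), one may take $Q$ to be $T_k$ conditioned on the cell pairs whose queries all lie outside the training window.

When the width is fixed, the norm penalty can be dropped.

**Corollary 1.** *Fix any target, any design, $p\ge1$ and $\varepsilon\in(0,1]$. At all but $C\varepsilon^{-1}\log(2dmn)\log(2p/\varepsilon)$ scales, every learner of width at most $p$ satisfies*

$$\mathbb E\,\mathcal R(f,g;T_k)\le25(n+1)\big(\mathbb E\,J_0(f,g;P_k)+\varepsilon\big).$$

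This has the form of Theorem 1 of Netanyahu et al. (2023), with the balancing penalty added to the training risk. It needs none of their three assumptions, and it places no condition on the architecture or the optimizer.

### 3.3 A norm penalty suffices

The cells and the balancing penalty can be confined to the analysis. Let $K\subset\mathbb R^d$ be a symmetric convex body. Let $P_k^K$ be the law of $(x-x',x')$ for independent uniform $x,x'\in2^kK$, and let $T_k^K$ be the product of its marginals. Then $J^\circ_\lambda(\cdot\,;P^K_k)$ is the population loss of the original method, plus weight decay on the embeddings.

Call a model *bounded* if $\|f\|^2,\|g\|^2\le1/\lambda$ everywhere. Restricting to bounded models does not change the infimum of $J_\lambda^\circ$.

**Theorem 2.** *Fix any target, any $K$, and $\lambda,\varepsilon\in(0,1]$. The following holds at all but $C\lambda^{-2}\varepsilon^{-1}\log^2(2d/(\lambda\varepsilon))$ scales. If a learner returns bounded models whose expected suboptimality for $J^\circ_\lambda(\cdot\,;P_k^K)$ is $\eta$, then*

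$$\big|\mathbb E\,\mathcal R(f,g;T_k^K)-\mathbb E\,\mathcal R(f,g;P_k^K)\big|\le\varepsilon+96\,\eta/\lambda^2 .$$

### 3.4 The algorithm

The test distribution prescribes how anchors are selected. Let $\nu_1,\nu_2$ be the marginal densities of $\Delta$ and $x'$.

> **Algorithm 1: Balanced Bilinear Transduction**
>
> **Input:** a design, a scale $k$, $\lambda>0$, and labels in the training window.
>
> **Train:** minimize $J_\lambda(f,g;P_k)$.
>
> **Test:** given $x$, draw $x'$ with density proportional to $\nu_1(x-x')\,\nu_2(x')$, and predict $\langle f(x-x'),g(x')\rangle$.

The same anchor rule applies in Theorem 2. On $\mathbb Z^d$, training is a convex problem. For fixed $d$ and $m$, it needs only logarithmically many labels in the window size, even though the embeddings are unrestricted.

**Proposition 1.** *Let $\mathcal X=\mathbb Z^d$. Given $h$, draw $N$ independent examples with $x_i$ uniform in the training window, $|y_i|\le1$ and $\mathbb E[y_i\mid x_i,h]=h(x_i)$. A semidefinite program of size polynomial in the supports of $\nu_1,\nu_2$ returns a model with*

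$$\mathbb E\,\mathrm{Exc}(f,g;P_k)\le\frac{C(2m+2)^d}{\lambda}\sqrt{\frac{d\log(2dm\ell)}{N}} .$$

## 4 Analyzing OOS Extrapolation on Analytical Problems

**Which targets are extrapolated?** The spectral measure $\varsigma$ of $h$ is defined by $\mathbb E\,h(0)h(x)=\int e^{i\langle\omega,x\rangle}d\varsigma(\omega)$. Let $w_1,w_2,\dots$ be the masses of its atoms, and let $w_{\mathrm{cont}}$ be the mass of its continuous part.

**Theorem 3.** *Let $h$ be ergodic and fix $\lambda\in(0,1]$. In the setting of Theorem 1 or Theorem 2, take learners whose expected training suboptimality tends to zero as $k\to\infty$. Their expected test risk converges to*

$$w_{\mathrm{cont}}+\sum_i\min\{w_i,\lambda^2\}.$$

The limit vanishes as $\lambda\to0$ if and only if $\varsigma$ is purely atomic, that is, if and only if $h$ is almost periodic in mean square. This class contains all bounded periodic and quasiperiodic targets with uniform phase. No smoothness, finite rank or knowledge of the periods is required.

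**Is randomness needed when structure is present?** The argument also gives deterministic bounds. The following one covers the sawtooth and mixed periodic examples of Netanyahu et al. (2023).

**Proposition 2.** *Let $h:\mathbb R\to[-1,1]$ be a fixed measurable function of period $t_0$. At every scale with $\ell\ge t_0$, every model satisfies*

$$\mathcal R(f,g;T_k)\le C(n+1)\big(J_0(f,g;P_k)+t_0/\ell\big).$$

**Are the exceptional scales necessary?** They are, and so is each of the two logarithms in Theorem 1.

**Theorem 4.** *Let $n=1$ and let $\mu$ be uniform on $\{-2,\dots,2\}^d$.*

*(a) For every sufficiently small $\lambda$, there is a target on $\mathbb Z$ with the following property. At each of $c\log(1/\lambda)$ scales, every learner that sees only the training window has $\mathbb E\,\mathrm{Exc}(f,g;T_k)\ge c$.*

*(b) For $\lambda\le1/100$ and all large $d$, there is a target on $\mathbb Z^d$ for which exact training minimizers have $\mathbb E\,\mathrm{Exc}(f,g;T_k)\ge1/2$ whenever $1\le k\le\frac15\log_2d$.*

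## 5 Related Work

The guarantee of Netanyahu et al. (2023) rests on the completion of a missing matrix block. Simchowitz et al. (2023) replace exact rank by spectral decay, while retaining block coverage and a comparison between the covariances of the true embeddings. The completion approach has since been applied to new tasks (Ousherovitch and Wang, 2026) and to visuomotor policies (Jung et al., 2026). Other OOS bounds treat polynomials (Kalavasis et al., 2024), sparse Fourier sums (Zhang, 2026) and holomorphic functions (Adcock et al., 2026). These results concern a prescribed training distribution and structured targets. Theorem 1 concerns a random window and arbitrary bounded targets.

The closest conceptual predecessor is selective prediction. Drucker (2013) and Qiao and Valiant (2019) predict a future average of an arbitrary sequence by randomizing position and scale. Qiao and Valiant (2021) give near-optimal bounds for selecting from a finite model class, and show that finite VC dimension is not enough. The idea of telescoping a potential across scales comes from this line of work. Our inequality is uniform over an infinite-dimensional class, and it applies to ordinary minimization of the training objective.

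Several ingredients are classical. The norm penalty is the weighted trace norm of Salakhutdinov and Srebro (2010). Global balancing penalties, and the algebra behind them, appear in Tu et al. (2016) and Ge et al. (2017). Lemma A.3 is the maximal correlation bound of Dembo et al. (2001). Lemma A.5 follows the proof of Klein's inequality (Carlen, 2010), and the use of entropy to find a good scale resembles Tao (2016). The main new step is Lemma A.6. It shows that a small entropy increment forces an arbitrary kernel to have the structure that transduction needs.

## 6 Discussion

At most scales, a good regularized fit by a bilinear transductive model is enough for it to extrapolate. This conclusion has limits. The remainder is controlled on average over window positions, and the exceptional scales depend on the target. As in selective prediction, a random scale gives a small worst-case error only when the range of available sizes is very large. We treat bounded targets in a given representation, and we do not analyze gradient descent.

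Three questions remain. Is the product of the two logarithms necessary, or only their sum? Does the norm penalty alone achieve a logarithmic dependence on $1/\lambda$? Can multilinear transduction extrapolate polynomial phases, which Theorem 3 puts beyond the reach of the regularized bilinear method?

## A Theoretical Results

The proofs proceed as follows.

- A.1 analyzes the objective on one pair of cells.
- A.2 proves a transfer inequality for a special class of targets, which we call flat.
- A.3 shows that every target, after thresholding, is nearly flat at most scales.
- A.4 proves the results of Section 3.
- A.5 proves the results of Section 4.

### A.1 The objective on one block

Give $\mathsf C_\ell$ its uniform probability measure. Let $H_{ab}$ be the integral operator on $L^2(\mathsf C_\ell)$ with kernel $h(\ell a+s+\ell b+t)$, so that $\|H_{ab}\|\le1$. A model defines operators $X_a,Y_b:\mathbb R^p\to L^2(\mathsf C_\ell)$ by

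$$X_az=\langle f(\ell a+\cdot),z\rangle,\qquad Y_bz=\langle g(\ell b+\cdot),z\rangle .$$

Then $A_a=X_a^\top X_a$ and $B_b=Y_b^\top Y_b$, and the risk on the block is $\|H_{ab}-X_aY_b^\top\|^2$. We regard $L^2(\mathsf C_\ell)$ as a subspace of an infinite-dimensional separable Hilbert space $\mathcal H$, and extend operators by zero.

For $\gamma\ge0$, let $S_\gamma$ replace each singular value $\sigma$ by $(\sigma-\gamma)_+$. Given $X,Y$, define

$$q_\gamma(R)=\gamma\|X\|^2+\gamma\|Y\|^2-2\langle R,XY^\top\rangle,$$

$$e_\gamma^\circ(H)=\|XY^\top-S_\gamma H\|^2+q_\gamma(H-S_\gamma H),$$

$$e_\gamma(H)=e_\gamma^\circ(H)+\tfrac12\|X^\top X-Y^\top Y\|^2 .$$

If $\|R\|_{\rm op}\le\gamma$, then $q_\gamma(R)\ge0$. Hence

$$\|XY^\top-S_\gamma H\|^2\le e_\gamma^\circ(H)\le e_\gamma(H).\tag{1}$$

Put $v_\gamma(H)=\|H\|^2-\|S_\gamma H\|^2$. Expanding the squares and using $\|XY^\top\|^2=\langle X^\top X,Y^\top Y\rangle$ gives

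$$\|H-XY^\top\|^2+\gamma\|X\|^2+\gamma\|Y\|^2=v_\gamma(H)+e_\gamma^\circ(H),\tag{2}$$

$$e_\gamma(H)=\|S_\gamma H\|^2-2\langle H,XY^\top\rangle+\tfrac12\|XX^\top\|^2+\tfrac12\|YY^\top\|^2+\gamma\|X\|^2+\gamma\|Y\|^2.\tag{3}$$

When the argument carries indices $(a,b)$, we evaluate these quantities at $(X_a,Y_b)$. For a cell law $Q$, write $V_Q=\mathbb E_Q\,v_\lambda(H_{ab})$. By (2),

$$J^\circ_\lambda(f,g;Q)=V_Q+\mathbb E_Q\,e^\circ_\lambda(H_{ab}),\qquad J_\lambda(f,g;Q)=V_Q+\mathbb E_Q\,e_\lambda(H_{ab}).\tag{4}$$

**Lemma A.1.** *For fixed $X,Y$, the map $H\mapsto\sqrt{e_\gamma(H)}$ is $1$-Lipschitz.*

*Proof.* Let $H'=H+D$, and write $\|\cdot\|_*$ for the nuclear norm. If $\gamma>0$ and $\|R\|_{\rm op}\le\gamma$, then

$$\langle H'-R,S_\gamma H'\rangle\ge\langle H',S_\gamma H'\rangle-\gamma\|S_\gamma H'\|_*=\|S_\gamma H'\|^2 .$$

So $\|S_\gamma H'\|\le\|H'-R\|$. The choice $R=H-S_\gamma H$ gives $\|S_\gamma H'\|\le\|S_\gamma H+D\|$, which also holds for $\gamma=0$. By (3) and (1),

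$$e_\gamma(H')\le e_\gamma(H)+2\langle S_\gamma H-XY^\top,D\rangle+\|D\|^2\le\big(\sqrt{e_\gamma(H)}+\|D\|\big)^2.\qquad\square$$

From now on, $\tau=\lambda/2$. The next lemma allows us to discard small singular values.

**Lemma A.2.** $e_\tau(S_\tau H)\le e_\lambda(H)\le3\,e_\tau(S_\tau H)$.

*Proof.* Since $S_\tau S_\tau H=S_\lambda H$, only the $q$ terms differ. Put $R=H-S_\lambda H$ and $R'=S_\tau H-S_\lambda H$. Then

$$q_\lambda(R)-q_\tau(R')=q_\tau(R-R'),\qquad3q_\tau(R')-q_\lambda(R)=q_\tau(3R'-R).$$

On a singular pair of $H$ with value $\sigma$, the coefficient of $R-R'$ is $\min\{\sigma,\tau\}$. The coefficient of $3R'-R$ is $-\sigma$ on $[0,\tau]$, is $2\sigma-3\tau$ on $[\tau,2\tau]$, and is $\tau$ beyond. Both operators therefore have operator norm at most $\tau$, and both differences are nonnegative. $\square$

### A.2 Extrapolation for flat families

We write $P,T$ for $P_k,T_k$.

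**Lemma A.3.** *For vectors $\alpha_a,\beta_b$ in a Hilbert space,*

$$\mathbb E_T\|\alpha_a-\beta_b\|^2\le2(n+1)\,\mathbb E_P\|\alpha_a-\beta_b\|^2 .$$

*Proof.* Under $P$, the vector $\alpha_a$ is a symmetric function of the $n+1$ i.i.d. variables $u,-v_1,\dots,-v_n$. In its orthogonal Hoeffding decomposition, all components of order $j\ge1$ have the same norm. A fraction $(n+1-j)/(n+1)$ of them do not involve $u$. Thus

$$\operatorname{Var}\big(\mathbb E[\alpha_a\mid v_1,\dots,v_n]\big)\le\vartheta^2\operatorname{Var}\alpha_a,\qquad\vartheta^2=\tfrac n{n+1}.$$

By Cauchy–Schwarz,

$$2\operatorname{Cov}_P(\alpha_a,\beta_b)\le\vartheta(\operatorname{Var}\alpha_a+\operatorname{Var}\beta_b)\le\vartheta\,\mathbb E_T\|\alpha_a-\beta_b\|^2 .$$

The left side equals $\mathbb E_T\|\alpha_a-\beta_b\|^2-\mathbb E_P\|\alpha_a-\beta_b\|^2$. Finally, $1/(1-\vartheta)=(n+1)(1+\vartheta)\le2(n+1)$. $\square$

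**Definition.** A family $(M_{ab})$ is *flat* if $M_{ab}=U_a\Sigma V_b^\top$. Here $\Sigma$ is a single nonnegative diagonal Hilbert–Schmidt operator, and $U_a,V_b$ are isometries from its domain into $\mathcal H$.

**Lemma A.4.** *For every flat family, every model and every $\gamma\ge0$,*

$$\mathbb E_T\,e_\gamma(M_{ab})\le2(n+1)\,\mathbb E_P\,e_\gamma(M_{ab}).$$

*Proof.* Put $\alpha_a=\Sigma^{1/2}U_a^\top X_a$ and $\beta_b=\Sigma^{1/2}V_b^\top Y_b$. Then $\langle M_{ab},X_aY_b^\top\rangle=\langle\alpha_a,\beta_b\rangle$ and $\|S_\gamma M_{ab}\|=\|S_\gamma\Sigma\|$. By (3),

$$e_\gamma(M_{ab})=p_a+p'_b+\|\alpha_a-\beta_b\|^2,$$

where

$$p_a=\tfrac12\|S_\gamma\Sigma\|^2+\tfrac12\|X_aX_a^\top\|^2+\gamma\|X_a\|^2-\|\alpha_a\|^2$$

and $p'_b$ is defined in the same way from $Y_b$ and $\beta_b$. We have $p_a\ge0$, because

$$\|\alpha_a\|^2=\langle U_a\Sigma U_a^\top,X_aX_a^\top\rangle\le\|S_\gamma\Sigma\|\,\|X_aX_a^\top\|+\gamma\|X_a\|^2 .$$

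Likewise $p'_b\ge0$. These two terms have the same means under $P$ and $T$. Apply Lemma A.3 to the third. $\square$

### A.3 An entropy regularity lemma

For $x\ge0$, define

$$\phi(x)=(x+\tau^2)\log(1+x/\tau^2)-x,\qquad\psi(x)=(\sqrt x-\tau)_+ .$$

Our potential is $\Phi(H)=\operatorname{tr}\phi(H^\top H)$, a truncated negative entropy of the squared singular values. Since $0\le\phi(x)\le x\log(1+x/\tau^2)$,

$$0\le\Phi(H)\le\log(1+\tau^{-2})\qquad\text{whenever }\|H\|\le1.\tag{5}$$

Note also that $\|S_\tau H\|^2=\operatorname{tr}\psi^2(H^\top H)$.

**Lemma A.5.** *Let $\rho$ be the average of finitely many positive semidefinite trace-class operators $\rho_a$. For convex, locally Lipschitz $\chi$ on $[0,\infty)$ with $\chi(0)=0$, put $D_\chi=\operatorname{avg}_a\operatorname{tr}\chi(\rho_a)-\operatorname{tr}\chi(\rho)$. Then*

$$D_\chi\ge0,\qquad D_{\psi^2}\le D_\phi,\qquad\operatorname{avg}_a\|\psi(\rho_a)-\psi(\rho)\|^2\le2D_\phi .$$

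*Proof.* Take complete orthonormal eigenbases of $\rho_a$ and $\rho$, with eigenvalues $x_i^a$ and $y_j$. Let $c^a_{ij}$ be the squared inner products between the two bases. Write

$$d_\chi(x,y)=\chi(x)-\chi(y)-\chi'(y)(x-y)\ge0,$$

using the right derivative. Since $\operatorname{avg}_a\operatorname{tr}[\chi'(\rho)(\rho_a-\rho)]=0$,

$$D_\chi=\operatorname{avg}_a\sum_{i,j}c^a_{ij}\,d_\chi(x^a_i,y_j)\ge0 .$$

The sums converge absolutely because the operators are trace class.

The function $\psi^2$ is $C^1$ and vanishes on $[0,\tau^2]$. For $x>\tau^2$,

$$(\psi^2)''(x)=\frac{\tau}{2x^{3/2}}\le\frac1{x+\tau^2}=\phi''(x).$$

So $\phi-\psi^2$ is convex, which gives the second claim.

For the third, put $\tilde x=x+\tau^2$ and $\tilde y=y+\tau^2$. Then

$$d_\phi(x,y)=\tilde x\log(\tilde x/\tilde y)-\tilde x+\tilde y\ge(\sqrt{\tilde x}-\sqrt{\tilde y})^2\ge\tfrac12(\psi(x)-\psi(y))^2 .$$

The first inequality is $\log z\le z-1$ at $z=\sqrt{\tilde y/\tilde x}$. The second follows from $0\le\psi'(x)\le\sqrt2\,\frac{d}{dx}\sqrt{x+\tau^2}$. It remains to note that $\|\psi(\rho_a)-\psi(\rho)\|^2=\sum_{i,j}c^a_{ij}(\psi(x^a_i)-\psi(y_j))^2$. $\square$

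**Lemma A.6 (Regularity).** *Let $H$ be any Hilbert–Schmidt operator on $L^2(\mathsf C_{N\ell})$. Let $H_{ab}$, for $a,b\in I=\{0,\dots,N-1\}^d$, be given by the restrictions of its kernel to pairs of cells of side $\ell$. All spaces carry probability measures. Put*

$$\Gamma=\operatorname{avg}_{a,b}\Phi(H_{ab})-\Phi(H).$$

*Then $\Gamma\ge0$, and some flat family satisfies*

$$\operatorname{avg}_{a,b}\|S_\tau H_{ab}-M_{ab}\|^2\le34\,\Gamma .$$

Here $S_\tau H_{ab}$ means $S_\tau(H_{ab})$.

*Proof.* Let $H_a$ be the strip obtained by restricting only the first variable. Then

$$H^\top H=\operatorname{avg}_aH_a^\top H_a,\qquad H_aH_a^\top=\operatorname{avg}_bH_{ab}H_{ab}^\top.\tag{6}$$

Apply Lemma A.5 to the passage from $H$ to strips, and then from strips to blocks. The average of $\Phi$ increases at each step, by $\Gamma$ in total. At each step, the average of $\|S_\tau(\cdot)\|^2$ increases by no more than that of $\Phi$.

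*Step 1: thresholding nearly commutes with restriction.* Write $F=S_\tau H=U\Sigma V^\top$, which has finite rank. Let $F_a$ and $F_{ab}$ be its strips and blocks. For $X=U\Sigma^{1/2}$ and $Y=V\Sigma^{1/2}$, the left side of (2) with $\gamma=\tau$ equals $v_\tau(H)$.

That left side is the average of its restrictions to the blocks. Applying (2) and (1) on each block gives

$$\operatorname{avg}_{a,b}\|F_{ab}-S_\tau H_{ab}\|^2\le\operatorname{avg}_{a,b}\|S_\tau H_{ab}\|^2-\|S_\tau H\|^2\le\Gamma.\tag{7}$$

The same argument on strips gives $\operatorname{avg}_a\|F_a-S_\tau H_a\|^2\le\Gamma$.

*Step 2: the strips are nearly isometric copies of one operator.* The polar decomposition is $S_\tau H_a=O_a\,\psi(H_a^\top H_a)$. This operator has finite rank and $\mathcal H$ is infinite-dimensional, so $O_a$ extends to an isometry from $L^2(\mathsf C_{N\ell})$ into $\mathcal H$.

We have $\psi(H^\top H)=V\Sigma V^\top$. Step 1 and Lemma A.5 therefore give

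$$\big(\operatorname{avg}_a\|F_a-O_aV\Sigma V^\top\|^2\big)^{1/2}\le(1+\sqrt2)\sqrt\Gamma .$$

Put $\tilde U_a=O_aV$, which is an isometry. Give $\mathcal H^I$ the averaged inner product, so that it contains $L^2(\mathsf C_{N\ell})$. Stacking the $\tilde U_a$ gives an isometry $\tilde U$ into $\mathcal H^I$ with

$$\|U\Sigma-\tilde U\Sigma\|\le(1+\sqrt2)\sqrt\Gamma .$$

The same argument for $H^\top$ gives isometries $\tilde V_b$ whose stack satisfies $\|V\Sigma-\tilde V\Sigma\|\le(1+\sqrt2)\sqrt\Gamma$.

*Step 3: replace both factors.* Since $V$ and $\tilde U$ are isometries,

$$\|F-\tilde U\Sigma\tilde V^\top\|\le\|(U\Sigma-\tilde U\Sigma)V^\top\|+\|\tilde U(V\Sigma-\tilde V\Sigma)^\top\|\le(2+2\sqrt2)\sqrt\Gamma .$$

The blocks of $\tilde U\Sigma\tilde V^\top$ form the flat family $M_{ab}=\tilde U_a\Sigma\tilde V_b^\top$. Combine this with (7), and use $(3+2\sqrt2)^2<34$. $\square$

We now define the remainder in Theorem 1:

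$$Z_k=9\inf_{M\text{ flat}}\,(r_P^2+r_T^2),\qquad r_Q^2=\mathbb E_Q\|S_\tau H_{ab}-M_{ab}\|^2 .$$

It is a continuous function of finitely many blocks, so it is measurable.

**Lemma A.7.** *With $j=\lceil\log_2(8d(n+1)m)\rceil$, we have $\sum_k\mathbb EZ_k\le1224\,j\log(1+4/\lambda^2)$.*

*Proof.* Let $\Phi_k=\mathbb E\,\Phi(H_{00})$ at scale $k$. Apply Lemma A.6 to the kernel $h(s+t)$ with $N=2^j$. By translation invariance, $\mathbb E\Gamma=\Phi_k-\Phi_{k+j}$.

Under $P$ and $T$, all coordinates of $a$ and $b$ are at most $m'=(n+1)m$ in absolute value. For $y,z\in\{m',\dots,N-1-m'\}^d$, the operators $H_{a+y,b+z}$ are the blocks of $h(\cdot+\ell(y+z))$. The shifted family $M_{a+y,b+z}$ is flat.

Choose $y,z$ uniformly. Under either $P$ or $T$, the law of $(a+y,b+z)$ has density at most

$$(1-2m'/N)^{-2d}\le\big(1-\tfrac1{4d}\big)^{-2d}\le2$$

with respect to the uniform law on $I^2$. Therefore

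$$\operatorname{avg}_{y,z}Z_k\big(h(\cdot+\ell(y+z))\big)\le9\cdot2\cdot2\cdot34\,\Gamma .$$

Taking expectations gives $\mathbb EZ_k\le1224(\Phi_k-\Phi_{k+j})$. Sum over $k$ and use (5). $\square$

### A.4 Extrapolation for transduction

**Proof of Theorem 1.** Fix $h$, $k$ and a flat family $M_{ab}=U_a\Sigma V_b^\top$.

We first construct a good model. The finite-rank factors $X_a=U_a(S_\tau\Sigma)^{1/2}$ and $Y_b=V_b(S_\tau\Sigma)^{1/2}$ have $e_\tau(M_{ab})=0$. By Lemmas A.1 and A.2, they satisfy $\mathbb E_P\,e_\lambda(H_{ab})\le3r_P^2$. Projecting their ranges onto $L^2(\mathsf C_\ell)$ does not increase (3), and it produces an actual model. By (4),

$$\inf J_\lambda(\cdot\,;P)\le V_P+3r_P^2 .\tag{8}$$

Now take any model, and put $\eta=\mathrm{Exc}(f,g;P)$. By (4) and (8),

$$\mathbb E_P\,e_\lambda(H_{ab})\le\eta+3r_P^2 .$$

Apply Lemmas A.2, A.1 and A.4, and then A.1 and A.2 again:

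$$
\begin{aligned}
\sqrt{\mathbb E_T\,e_\lambda(H_{ab})}
&\le\sqrt3\,\Big(\sqrt{\mathbb E_T\,e_\tau(M_{ab})}+r_T\Big)\\
&\le\sqrt{6(n+1)}\,\Big(\sqrt{\mathbb E_P\,e_\lambda(H_{ab})}+r_P+r_T\Big)\\
&\le\sqrt{6(n+1)}\,\Big(\sqrt\eta+3\sqrt{r_P^2+r_T^2}\Big).
\end{aligned}
$$

Squaring and taking the infimum over $M$ gives

$$\max\big\{\mathbb E_P\,e_\lambda(H_{ab}),\ \mathbb E_T\,e_\lambda(H_{ab})\big\}\le12(n+1)(\eta+Z_k).\tag{9}$$

Since $\inf J_\lambda(\cdot\,;T)\ge V_T$, part (i) follows.

Translation invariance makes $\mathbb EV_Q$ the same for every fixed cell law $Q$ at scale $k$. The norm penalty is the same under $P$ and $T$, so (4) gives

$$\mathcal R(f,g;T)-\mathcal R(f,g;P)=V_T-V_P+\mathbb E_T\,e^\circ_\lambda(H_{ab})-\mathbb E_P\,e^\circ_\lambda(H_{ab}).$$

Taking expectations and using (1) and (9) proves (ii).

For (iii), note that $\mathcal R(f,g;Q)\le V_Q+\kappa\,\mathbb E_T\,e_\lambda(H_{ab})$ and $\mathbb EV_Q=\mathbb EV_P\le\mathbb E\,\mathrm{OPT}_\lambda(P)$. Lemma A.7 bounds the sum of the remainders. $\square$

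**Proof of Corollary 1.** On any block,

$$\|A_a\|^2+\|B_b\|^2=2\|X_aY_b^\top\|^2+\|A_a-B_b\|^2\le4\big(1+e_0(H_{ab})\big).$$

At width at most $p$, Cauchy–Schwarz then gives $\operatorname{tr}A_a+\operatorname{tr}B_b\le3\sqrt p\,(1+e_0(H_{ab}))$. With $\lambda=\varepsilon/(3\sqrt p)$, we obtain

$$\mathrm{Exc}(f,g;P)\le J_\lambda(f,g;P)\le2J_0(f,g;P)+\varepsilon .$$

Apply Theorem 1(ii) at the scales where $\mathbb EZ_k\le\varepsilon$. $\square$

**Proof of Theorem 2.** *Bounded models.* Setting $f(\Delta)=0$ wherever $\lambda\|f(\Delta)\|^2>1$ saves more than $1$ in penalty and leaves a loss of at most $1$. The same holds for $g$. So bounded models have the same infimum of $J_\lambda^\circ$, for every law. Their integrand in $J_\lambda^\circ$ is at most $6/\lambda^2$.

*The norm penalty enforces balance.* Fix a block, and put $\beta=\|X\|^2+\|Y\|^2-2\|XY^\top\|_*$. Replacing $(X,Y)$ by the balanced singular value factorization of $XY^\top$ lowers $e_\lambda^\circ$ by $\lambda\beta$. Thus $\lambda\beta\le e_\lambda^\circ$.

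Let $A=X^\top X$ and $B=Y^\top Y$. Since $\|XY^\top\|_*=\|A^{1/2}B^{1/2}\|_*$, there is an orthogonal $O$ for which $A_1=A^{1/2}$ and $B_1=OB^{1/2}$ satisfy $\|A_1-B_1\|^2=\beta$. Moreover,

$$A-B=A_1^\top(A_1-B_1)+(A_1-B_1)^\top B_1 .$$

For a bounded model, this gives $\|A-B\|^2\le4\beta/\lambda$. Hence

$$e_\lambda\le3\lambda^{-2}e_\lambda^\circ.\tag{10}$$

*Approximation by cells.* By John's theorem, a linear change of coordinates gives $[-1/d,1/d]^d\subset K\subset[-1,1]^d$. The law of $h$ remains translation invariant. Let $m$ be a large power of two. Take $\mu$ uniform on $\mathbb Z^d\cap mK$, $n=1$ and $\ell=2^k/m$. Denote the resulting laws and remainder by $P,T,Z$.

The law $P_k^K$ is uniform on the symmetric convex body

$$\Omega=\{(\Delta,x'):x'\in2^kK,\ \Delta+x'\in2^kK\}.$$

The law $P$ is uniform on a union of blocks. Since $\mathsf C_\ell\subset d\ell K$, this union lies between $(1-2d/m)\Omega$ and $(1+2d/m)\Omega$. Comparing volumes in dimension $2d$ gives

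$$\mathrm{TV}(P,P_k^K)\le8d^2/m,\qquad\mathrm{TV}(T,T_k^K)\le16d^2/m .$$

The risks and the objectives $J_\lambda^\circ$ of bounded models therefore change by at most $\xi=96d^2/(m\lambda^2)$.

*Conclusion.* By (8), $\inf J_\lambda^\circ(\cdot\,;P)\le V_P+Z$. The learner therefore satisfies $\mathbb E\,\mathbb E_P\,e_\lambda^\circ\le\eta+2\xi+\mathbb EZ$. Since $\mathrm{Exc}(f,g;P)\le\mathbb E_P\,e_\lambda$, inequality (10) gives

$$24\,\mathbb E[\mathrm{Exc}(f,g;P)+Z]\le96\lambda^{-2}(\eta+2\xi+\mathbb EZ).\tag{11}$$

By Theorem 1(ii), the gap between the risks under $T_k^K$ and $P_k^K$ is at most $2\xi$ plus the right side of (11). Take $m$ to be the least power of two above $40000\,d^2/(\lambda^4\varepsilon)$, and exclude the scales with $\mathbb EZ>\lambda^2\varepsilon/192$. Lemma A.7 bounds their number. $\square$

**Proof of Proposition 1.** Let $W$ be the training window, whose side is $D=(2m+2)\ell$. Put $\hat h=\frac{|W|}N\sum_iy_i\mathbf 1_{\{x_i\}}$. Minimize $J_\lambda(\cdot\,;P)$ with $\hat h$ in place of $h$, subject to the norm penalty being at most $1$.

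By (3) and (4), the objective is a convex quadratic in the Gram matrix of all the vectors $f(\Delta),g(x')$, and the constraint is linear. Every positive semidefinite Gram matrix comes from a model, so this is a semidefinite program. A minimizer for the true target exists by compactness. It is feasible because the zero model has objective at most $1$.

By Plancherel's identity, every training block of $\hat h-h$ has operator norm at most

$$\zeta=\ell^{-d}\sup_\omega\Big|\sum_{x\in W}(\hat h-h)(x)\,e^{i\langle\omega,x\rangle}\Big| .$$

On the feasible set, the two objectives therefore differ by a constant plus a term of size at most $\zeta/\lambda$. Hence $\mathrm{Exc}(f,g;P)\le2\zeta/\lambda$.

The sum in $\zeta$ is $|W|$ times a centered average of $N$ independent bounded variables. By Bernstein's inequality for trigonometric polynomials, a grid of spacing at most $1/(dD)$ captures at least half of the supremum. Such a grid needs at most $(7dD)^d$ points. Hoeffding's maximal inequality gives $\mathbb E\zeta\le C(2m+2)^d\sqrt{d\log(7dD)/N}$. $\square$

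### A.5 Proofs for the analytical problems

**Proof of Theorem 3.** Consider first the setting of Theorem 1. Lemma A.7 gives $\mathbb EZ_k\to0$. By (1) and (9),

$$\mathbb E\,\mathbb E_T\|X_aY_b^\top-S_\lambda H_{ab}\|^2\to0 .$$

It therefore suffices to find the limit of

$$\mathbb E\|H_{00}-S_\lambda H_{00}\|^2=\mathbb E\,h(0)^2-\mathbb E\operatorname{tr}\chi(H_{00}H_{00}^\top),\qquad\chi(x)=(x-\lambda^2)_+ .\tag{12}$$

Let $G(k,k')=\mathbb E\operatorname{tr}\chi(HH^\top)$, where $H$ has kernel $h(s+t)$ on $\mathsf C_{2^k}\times\mathsf C_{2^{k'}}$. By (6), Lemma A.5 and translation invariance, $G$ is nonincreasing in each argument. Hence $\lim_kG(k,k)=\lim_k\lim_{k'}G(k,k')$.

A positive semidefinite operator of trace at most $1$ has at most $\lambda^{-2}$ eigenvalues above $\lambda^2$. By Weyl's inequality, $\operatorname{tr}\chi$ is $\lambda^{-2}$-Lipschitz in operator norm on such operators.

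Fix $k$. The kernel of $HH^\top$ is $\mathbb E_t\,h(s+t)h(s'+t)$. By the mean ergodic theorem and dominated convergence, as $k'\to\infty$ this operator converges in mean square Hilbert–Schmidt norm to

$$\mathcal K_k=\int\mathbf e_\omega\mathbf e_\omega^*\,d\varsigma(\omega),\qquad\mathbf e_\omega(s)=e^{i\langle\omega,s\rangle}.$$

Now let $k\to\infty$. For distinct frequencies, $\langle\mathbf e_\omega,\mathbf e_{\omega'}\rangle\to0$. The continuous part of $\varsigma$ contributes an operator of squared norm

$$\iint|\langle\mathbf e_\omega,\mathbf e_{\omega'}\rangle|^2\,d\varsigma_{\rm cont}(\omega)\,d\varsigma_{\rm cont}(\omega')\to0 .$$

Any finite set of atoms contributes an operator whose nonzero eigenvalues tend to their masses. The remaining atoms contribute at most their total mass in operator norm. Thus $\operatorname{tr}\chi(\mathcal K_k)\to\sum_i(w_i-\lambda^2)_+$, and (12) tends to the stated value.

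In the setting of Theorem 2, fix $m$ and let $k\to\infty$ in (11). By (9), the limit superior of $\mathbb E\,\mathbb E_T\|X_aY_b^\top-S_\lambda H_{ab}\|^2$ is at most $192\xi/\lambda^2$. The risks under $T$ and $T_k^K$ differ by at most $\xi$. Let $m\to\infty$, so that $\xi\to0$. $\square$

**Proof of Proposition 2.** Let $h(s+t)=\sum_i\sigma_iu_i(s)v_i(t)$ be the singular value decomposition on the circle $\mathbb R/t_0\mathbb Z$. Put $\ell'=t_0\lfloor\ell/t_0\rfloor$. Let $M_{ab}$ agree with $H_{ab}$ for $s,t<\ell'$ and vanish elsewhere.

For each $a$, the functions $\sqrt{\ell/\ell'}\,u_i(\ell a+s)\mathbf 1_{\{s<\ell'\}}$ are orthonormal. The same holds for the $v_i$. So $M$ is flat, with $\Sigma=(\ell'/\ell)\operatorname{diag}(\sigma_i)$. Also $\|H_{ab}-M_{ab}\|\le r:=\sqrt{2t_0/\ell}$. Lemmas A.1 and A.4 with $\gamma=0$ give

$$\sqrt{\mathcal R(f,g;T)}\le\sqrt{2(n+1)}\,\big(\sqrt{J_0(f,g;P)}+r\big)+r.\qquad\square$$

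**Proof of Theorem 4(a).** Put $\delta=2/125$, and let $D$ be the largest integer with $16^D\lambda\le2\delta^3$. Draw $z$ uniformly modulo $256^D$. Let $x_0,\dots,x_{2D-1}$ be the base-16 digits of $x+z$ modulo $256^D$, starting from the least significant. Define

$$h(x)=\prod_{i=0}^{D-1}\epsilon_i(x_{2i+1}),$$

where the signs $\epsilon_i(j)$ are independent and equal $-1$ with probability $\delta$. The law of $h$ is translation invariant.

Fix $i<D$ and take $\ell=256^i$. The factors of index below $i$ have period $\ell$. The digit $x_{2i+1}$ is constant on intervals of length $16\ell$. Consider the event that one such interval begins at some $y\in[4\ell,5\ell)$, that its digit $j$ is nonzero, and that $\epsilon_i(j-1)=1$. Its probability is $\frac1{16}\cdot\frac{15}{16}(1-\delta)\ge\frac1{20}$.

On this event, condition on everything except $\epsilon=\epsilon_i(j)$. On the test range $[-6\ell,8\ell)$, we have $h=h_0$ to the left of $y$ and $h=\epsilon h_0$ from $y$ onward. Here $h_0$ is a fixed sign function of period $\ell$. The test mass $q$ of $\{x\ge y\}$ is at least $T(a+b\ge5)=4/125=2\delta$.

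The training window lies to the left of $y$, so the learner is independent of $\epsilon$. Its expected test objective is at least $q\operatorname{Var}\epsilon=4\delta(1-\delta)q$.

All blocks of $h_0$ are equal and have nuclear norm at most $\sqrt\ell$. For $|\alpha|\le1$, the function $\alpha h_0$ therefore has a model with no balancing penalty and with norm penalty at most $2\lambda\sqrt\ell$. Use $\alpha=1$ when $\epsilon=1$, and $\alpha=1-2q$ otherwise. The expected optimal test objective is then at most $4\delta q(1-q)+2\lambda\sqrt\ell$.

The conditional expected excess is thus at least

$$4\delta q(q-\delta)-2\lambda\sqrt\ell\ge8\delta^3-4\delta^3=4\delta^3 .$$

The excess is always nonnegative. Its expectation is therefore at least $\delta^3/5$ at each of these $D$ scales. $\square$

**Proof of Theorem 4(b).** Put $\beta=\pi/(6d)$ and

$$h(x)=\cos(\beta|x|^2+\langle\omega,x\rangle+\theta),$$

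with $(\omega,\theta)$ uniform on $(\mathbb R/2\pi\mathbb Z)^{d+1}$. Translating $x$ acts on $(\omega,\theta)$ by a map that preserves the uniform measure. So the law of $h$ is translation invariant. Below, $o(1)$ refers to $d\to\infty$, uniformly for $2\le\ell\le d^{1/5}$.

Under both $P$ and $T$, the query has mean $\bar x=(\ell-1,\dots,\ell-1)$. Rewrite $h(x)=\cos(\beta|x-\bar x|^2+\langle\omega',x\rangle+\theta')$, where $\omega'$ is again uniform.

The coordinates of $x-\bar x$ are independent and bounded by $7\ell$. They have some variance $v$ under $P$, and variance $v+4\ell^2$ under $T$. Under either law, $\beta|x-\bar x|^2$ has standard deviation $O(\ell^2/\sqrt d)=o(1)$. Its two means differ by

$$4\beta d\ell^2=\tfrac{2\pi}3\,4^k\equiv\tfrac{2\pi}3\pmod{2\pi}.$$

Let $h_0(x)=\cos(\beta dv+\langle\omega',x\rangle+\theta')$, and let $h_1$ be the same wave with its phase advanced by $2\pi/3$. Then $h$ is within $o(1)$ of $h_0$ in $L^2(P)$, and within $o(1)$ of $h_1$ in $L^2(T)$.

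Put $\zeta=|\mathbb E_s\,e^{2i\langle\omega',s\rangle}|$. Since $\mathbb E\zeta^2=\ell^{-d}$, we have $\zeta\le1/d$ with probability $1-o(1)$. We work on this event.

The cosine–sine models of $h_0$ and $h_1$ have local second moments $I_2/2+O(\zeta)$. Hence the optimal training and test objectives are both at most $2\lambda+o(1)$. By polar decomposition, the blocks of $h_0$ are within $O(\zeta)$ of a flat family with $\Sigma=I_2/2$.

Lemmas A.1 and A.4 with $\gamma=0$ now show that the predictions of a training minimizer are within $\sqrt{8\lambda}+o(1)$ of $h_0$ in $L^2(T)$. However, $\mathbb E_T(h_1-h_0)^2=3/2+O(\zeta)$. The excess test objective is therefore at least

$$\big(\sqrt{3/2}-\sqrt{8\lambda}\big)^2-2\lambda-o(1)\ge0.86-o(1).$$

The excess is nonnegative off the event, so its expectation exceeds $1/2$ for large $d$. $\square$
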